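# Optional stopping of the Hill plot

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hill estimator when the number of upper order statistics is a stopping time that depends on the Hill plot only up to a multiplicative constant. The estimator is centred at the fitted Pareto index of the selected threshold. We assume that the local index $\alpha(x)$ satisfies $x\alpha'(x)\to0$ and impose no condition on the bias. For every such stopping time, a non-asymptotic bound controls the error of the usual gamma approximation. Over stopping times $\tau$ with $\tau\to\infty$ and $\tau/n\to0$ we compute exactly the worst asymptotic one-sided coverage. This gives a necessary and sufficient condition for all of them to yield a standard normal limit. Under that condition, stepping back from $\tau$ by at most $c\tau/\log\log\tau$ costs exactly $\sqrt{2c}$ standard errors in the worst case.

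**Mathematics subject classification:** primary 62G32, 62L12; secondary 60F05.

**Keywords and phrases:** Hill estimator, fitted Pareto index, threshold selection, optional stopping, Stein's method.

## 1 Introduction

Let $X_{n,1}>\dots>X_{n,n}$ be the order statistics of a sample from a distribution function (d.f.) $F$. The estimator of Hill (1975),

$$\widehat\alpha_k=\frac1k\sum_{i=1}^k\log\frac{X_{n,i}}{X_{n,k+1}},$$

is usually reported with the standard error $\widehat\alpha_k/\sqrt k$, although $k$ has been chosen from the same data. We ask when this error bar is correct.

Two ideas of Grama and Spokoiny (2007) make the question precise. First, they regard $\widehat\alpha_k$ as an estimator of the *fitted Pareto index* $\nu(X_{n,k+1})$, the parameter of the Pareto law closest to the tail above the threshold. This index may be far from the limiting tail index $\beta$, as in the "Hill horror plot". Second, they select $k$ by reading the Hill plot from left to right until a scale invariant test rejects homogeneity. Their procedure then steps back to an estimated change-point.

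Normal limits for a random $k$ are known when $k$ is asymptotically equivalent to a deterministic sequence and second order conditions hold [Hall and Welsh (1985), Drees and Kaufmann (1998)]. Under weaker assumptions, adaptive estimators come with risk or deviation bounds rather than limit laws [Grama and Spokoiny (2008), Carpentier and Kim (2015), Boucheron and Thomas (2015), Lederer, Sabourin and Taheri (2025)]. The effect of selection can be substantial. Drees, Janßen, Resnick and Wang (2020) found that the minimum distance choice of $k$ produces non-normal errors and undercoverage even for Pareto samples. The review of Belzile and Davison (2026) notes that threshold uncertainty is often ignored.

We show that, for a large class of smooth tails, a scale invariant stopping rule needs no correction. The stopping time need not concentrate, the critical values are arbitrary, and the bias with respect to $\beta$ may dominate the standard error. Among the d.f.'s with $x\alpha'(x)\to0$ we determine this class exactly, by a series test. Outside the class, the same series gives the exact worst-case loss of one-sided coverage. Within it, we also find how far one may step back.

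For an exact Pareto law, the absence of a selection effect follows from the classical independence of a gamma sum and its proportions. The underlying conditioning goes back to Fisher (1934). For invariant stopping rules in parametric group models, see Hendriksen, de Heide and Grünwald (2021). Gamma approximations for deterministic $k$ were studied by Cheng and de Haan (2001). We apply Stein's method to Fisher's conditional law, which allows us to leave the range where the upper order statistics are close to a Pareto sample.

Sections 2 and 3 describe the model and the selection rules. The results are stated in Section 4 and proved in Section 5.

## 2 The model and the problem

Let $X,X_1,\dots,X_n$ be i.i.d. with a continuous d.f. $F$. Suppose that $F(x_0)=0$ for some $x_0\ge0$, that $F$ is strictly increasing on $(x_0,\infty)$, and that $F$ has a positive density for large $x$. The *local index* is

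$$\alpha(x)=\frac{1-F(x)}{xF'(x)}.$$

Throughout the paper we assume:

**(A)** *The function $\alpha$ is continuously differentiable for large $x$, and $x\alpha'(x)\to0$ as $x\to\infty$.*

This is the von Mises condition for $\log X$ to belong to the Gumbel domain of attraction. It does not require $\alpha$ to converge. If $\alpha(x)\to\beta\in(0,\infty)$, then $1-F$ is regularly varying with exponent $-1/\beta$. Put

$$\varepsilon(t)=\sup_{x\ge t}|x\alpha'(x)|,$$

with $\varepsilon(t)=\infty$ unless $\alpha$ is defined and continuously differentiable on $[t,\infty)$.

The fitted Pareto index is $\nu(t)=E[\log(X/t)\mid X>t]$. For large $t$ it equals $E[\alpha(X)\mid X>t]$. Let $\Gamma_k$ be the d.f. of a sum of $k$ independent standard exponential variables, and set

$$Z_k=\sqrt k\left(\frac{\widehat\alpha_k}{\nu(X_{n,k+1})}-1\right),\qquad U_k=\Gamma_k\left(\frac{k\widehat\alpha_k}{\nu(X_{n,k+1})}\right).$$

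The usual confidence intervals treat $Z_k$ as having the standard normal d.f. $\Phi$, or $U_k$ as uniform on $[0,1]$. Our problem is whether they may do so when $k$ is selected from the data.

## 3 Invariant selection of the parameter k

Let $Y_i=i\log(X_{n,i}/X_{n,i+1})$, so that $\widehat\alpha_k$ is the mean of $Y_1,\dots,Y_k$. The $\sigma$-fields

$$\mathcal G_k=\sigma(Y_i/\widehat\alpha_k,\ i\le k)=\sigma(\widehat\alpha_i/\widehat\alpha_k,\ i\le k)$$

increase with $k$. They describe the Hill plot up to $k$, drawn on a logarithmic vertical scale whose origin is hidden.

**Definition 3.1.** An *invariant stopping time* is a random variable $\tau\in\{1,\dots,n-1\}$ such that $\{\tau=k\}\in\mathcal G_k$ for every $k$.

The length of the first interval rejected by either change-point test of Grama and Spokoiny (2007) is an invariant stopping time, for any grid and any deterministic critical values. So is the first $k$ at which $|\widehat\alpha_j/\widehat\alpha_k-1|>c_{j,k}$ for some $j<k$, and so is the first rejection by a scale invariant test of exponentiality of $Y_1,\dots,Y_k$. In each case we stop at a fixed $K$ if no rejection occurs earlier.

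We shall condition on more than the rule has seen. Let

$$\mathcal H_k=\mathcal G_k\vee\sigma(X_{n,k+1},\dots,X_{n,n}),$$

and let $\mathcal H_\tau$ consist of the events $A$ with $A\cap\{\tau=k\}\in\mathcal H_k$ for every $k$. Define $\mathcal G_\tau$ in the same way. On $\{\tau=k\}$, conditioning on $\mathcal H_\tau$ is the same as conditioning on $\mathcal H_k$.

Denote by $\mathcal T$ the class of sequences $(\tau_n)$ of invariant stopping times such that $\tau_n\to\infty$ and $\tau_n/n\to0$ in probability. Finally, put $\ell(k)=\log\log(k+15)$.

## 4 Theoretical results

### 4.1 A non-asymptotic bound

Below, $B$ ranges over the Borel subsets of $[0,1]$ and $|B|$ is its Lebesgue measure.

**Theorem 4.1.** *Assume (A). For every $K\le n-1$ and every invariant stopping time $\tau\le K$,*

$$E\sup_B\big|P(U_\tau\in B\mid\mathcal H_\tau)-|B|\big|\le C\,E\min\left\{1,\ \varepsilon(X_{n,K+1})\sqrt{\ell(K)}\right\},\tag{4.1}$$

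*where $C$ is an absolute constant.*

In particular, the unadjusted interval

$$\left[\frac{\tau\widehat\alpha_\tau}{\Gamma_\tau^{-1}(1-\gamma/2)},\ \frac{\tau\widehat\alpha_\tau}{\Gamma_\tau^{-1}(\gamma/2)}\right]\tag{4.2}$$

covers $\nu(X_{n,\tau+1})$ with probability $1-\gamma$, up to the right-hand side of (4.1). The theorem does not require $\tau$ to be large.

For the Pareto-log d.f. of the horror plot, $\varepsilon(t)$ is of order $\log^{-2}t$. If $K\le n^\theta$ with $\theta<1$, the bound is therefore $O(\sqrt{\log\log n}/\log^2n)$. By comparison, the bias with respect to $\beta$ is negligible only for $k=o(\log^2n)$.

The target of (4.2) is the fitted index. If $\alpha$ is monotone above the threshold and tends to $\beta$, then $\nu-\beta$ has a known sign, and one end of (4.2) is also a confidence limit for $\beta$.

### 4.2 The exact worst case

For large $t$, let

$$I(t)=E\left[\left(\frac{1+X\alpha'(X)}{\alpha(X)}\log\frac Xt-1\right)^2\,\Big|\,X>t\right]$$

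be the Fisher information for scale of the log-excess distribution. Put

$$v(t)=\frac{\operatorname{Var}(\log(X/t)\mid X>t)}{\nu(t)^2}-\frac1{I(t)}\ge0.$$

This is the gap between the normalized variance of the mean log-excess and its Cramér–Rao bound. Let $\bar v_j$ be the maximum of $v(t)$ over $e^{-j-1}\le1-F(t)\le e^{-j}$, and define

$$\delta(F)=\inf\left\{\delta>0:\ \sum_j\exp\left(-\frac{\delta^2}{2\bar v_j}\right)<\infty\right\}\in[0,\infty].$$

The sum is over large $j$, terms with $\bar v_j=0$ vanish, and $\inf\emptyset=\infty$. Constants of this form occur in laws of the iterated logarithm; see Einmahl and Li (2008).

**Theorem 4.2.** *Assume (A). For every real $x$,*

$$\inf_{\mathcal T}\liminf_{n\to\infty}P(Z_{\tau_n}\le x)=\Phi(x-\delta(F)),\qquad \sup_{\mathcal T}\limsup_{n\to\infty}P(Z_{\tau_n}\le x)=\Phi(x+\delta(F)).$$

*Consequently, $Z_{\tau_n}$ is asymptotically standard normal for every $(\tau_n)\in\mathcal T$ if and only if $\delta(F)=0$.*

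The extremal rules constructed in the proof depend on $F$. To evaluate $\delta(F)$, put

$$\kappa(x)=x\alpha'(x)\sqrt{\log\log\frac1{1-F(x)}}.$$

**Proposition 4.3.** *Assume (A).*

*A. If $\kappa(x)\to\kappa\in[0,\infty)$, then $\delta(F)=2\sqrt2\,\kappa$.*

*B. If $\alpha$ is eventually monotone and has a finite positive limit, then $\delta(F)=0$, however slow the convergence.*

*C. Every value in $[0,\infty]$ equals $\delta(F)$ for some $F$ satisfying (A) whose tail is regularly varying.*

Part A with $\kappa=0$ covers every tail simulated by Grama and Spokoiny (2007), including the normal and exponential ones. Part C shows that regular variation is not enough. With Theorem 4.2, it also shows that $\sqrt{\ell(K)}$ in (4.1) cannot be replaced by a constant.

### 4.3 Stepping back

For $c\ge0$, let $\mathcal K_c$ be the class of sequences $(\widehat k_n)$ of positive integer random variables with the following property. For some $(\tau_n)\in\mathcal T$, the variable $\widehat k_n$ is $\mathcal G_{\tau_n}$-measurable and

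$$0\le\tau_n-\widehat k_n\le\frac{c\,\tau_n}{\ell(\tau_n)}.$$

**Theorem 4.4.** *Assume (A) and $\delta(F)=0$. For every $c\ge0$ and every real $x$,*

$$\inf_{\mathcal K_c}\liminf_{n\to\infty}P(Z_{\widehat k_n}\le x)=\Phi(x-\sqrt{2c}),\qquad \sup_{\mathcal K_c}\limsup_{n\to\infty}P(Z_{\widehat k_n}\le x)=\Phi(x+\sqrt{2c}).$$

Thus a step back of size $o(\tau/\log\log\tau)$ is harmless. If a step back by a fixed proportion of $\tau$ is allowed, the worst asymptotic coverage is zero.

**Remark 4.5.** The change-point $\widehat k$ of Grama and Spokoiny (2007) may be as small as $\tau/2$. Let $\overline T$ be their quadratic statistic at the selected split. Formulas (4.3) and (7.4) of their paper give

$$\widehat k\left(\widehat\alpha_{\widehat k}/\widehat\alpha_\tau-1\right)^2=2(1-\widehat k/\tau)\,\overline T.$$

For a Pareto sample with index $\beta$, Theorem 4.1 gives $E[\widehat\alpha_\tau\mid\mathcal H_\tau]=\beta$. The ratio above is $\mathcal G_\tau$-measurable. Hence the conditional bias of $\widehat\alpha_{\widehat k}$, in units of $\beta/\widehat k^{1/2}$, has absolute value exactly $\{2(1-\widehat k/\tau)\overline T\}^{1/2}$. Reporting $\widehat\alpha_\tau$ removes this bias.

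## 5 Proofs of the main results

The letter $C$ denotes absolute constants, which may change from line to line. Subscripts indicate any further dependence.

### 5.1 Auxiliary statements

Put $t(s)=F^{-1}(1-e^{-s})$ and $Q(s)=\log t(s)$. Write $\nu_s,\varepsilon_s,I_s,v_s$ for the values of $\nu,\varepsilon,I,v$ at $t(s)$. We consider only levels $s$ with $\varepsilon_s\le1/32$. Set

$$a=Q',\qquad b=a'/a,\qquad q=(1+b)/a.$$

Then $a(s)=\alpha(t(s))$ and $b(s)=t(s)\alpha'(t(s))$. Moreover,

$$\nu_s=\int_0^\infty a(s+u)e^{-u}\,du,\qquad \frac{d\nu_s}{ds}=\nu_s-a(s).$$

The density $g$ of $\log X$ satisfies $g(Q(w))=e^{-w}/a(w)$ and $(g'/g)(Q(w))=-q(w)$.

For $w>s$ define

$$\varphi_s(w)=\frac{Q(w)-Q(s)}{\nu_s}-1,\qquad \psi_s(w)=(Q(w)-Q(s))\,q(w)-1,$$

and let both functions vanish for $w\le s$. Put

$$r_s=\varphi_s-\psi_s,\qquad m_s=\varphi_s-\psi_s/I_s.$$

Let $P_s$ be the law with density $e^{s-w}$ on $(s,\infty)$, with expectation $E_s$. Thus $I_s=E_s\psi_s^2$.

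The variables $S_i=-\log(1-F(X_i))$ are standard exponential. Let $S_{n,i}$ be their decreasing order statistics and put $\widehat s_k=S_{n,k+1}$. Given $S_{n,k+1},\dots,S_{n,n}$, the $k$ largest values are distributed as an ordered i.i.d. sample from $P_{\widehat s_k}$. We have

$$Z_k=k^{-1/2}\sum_{i=1}^n\varphi_{\widehat s_k}(S_i).$$

Define $\Psi_k$, $R_k$ and $M_k$ by replacing $\varphi$ in this formula with $\psi$, $r$ and $m$, respectively.

**Lemma 5.1.** *Let $\varepsilon=\varepsilon_s\le1/32$. The functions $\varphi_s,\psi_s,r_s,m_s$ are centred under $P_s$, and $E_sm_s\psi_s=0$, $E_sm_s^2=v_s$. For $w=s+u>s$,*

$$|\varphi_s(w)-u+1|+|\psi_s(w)-u+1|+|r_s(w)|+|m_s(w)|\le C\varepsilon e^{u/8},\tag{5.1}$$

*and $|I_s-1|+|a(s)/\nu_s-1|\le C\varepsilon$. Furthermore,*

$$v_s\le C\int_0^\infty b(s+u)^2e^{-u/2}\,du.\tag{5.2}$$

*With $L(u)=\int_0^ub(s+y)\,dy$ and the distance taken in $L^2(e^{-u}du)$,*

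$$\sqrt{v_s}=\operatorname{dist}\big(u[L(u)-b(s+u)],\ \operatorname{span}\{1,u\}\big)+O(\varepsilon^2).\tag{5.3}$$

**Proof.** We have $a(s+u)=a(s)e^{L(u)}$ and $|L(u)|\le\varepsilon u$. Put

$$D(u)=\int_0^ue^{L(y)}dy,\qquad A=\frac{\nu_s}{a(s)}=\int_0^\infty e^{L(u)-u}du.$$

Then $D(u)=u+O(\varepsilon u^2e^{\varepsilon u})$, $A=1+O(\varepsilon)$, and

$$\varphi_s+1=D/A,\qquad \psi_s+1=D\,(1+b(s+u))\,e^{-L}.$$

These formulas give the bounds for $\varphi_s$, $\psi_s$ and $r_s$ in (5.1), then the bound for $I_s$, and then that for $m_s$.

If $p(y)$ is the density of the log-excess, then $\psi_sp=-(yp)'$. Integration by parts gives $E_s\psi_s=0$ and $E_s\varphi_s\psi_s=1$. The stated identities follow.

Put $L^*(u)=\int_0^u|b(s+y)|\,dy$. Since $|e^{\pm L}-1|\le L^*e^{\varepsilon u}$,

$$|r_s(s+u)|\le Cue^{2\varepsilon u}\big(|A-1|+L^*(u)+|b(s+u)|\big),\qquad |A-1|\le\int_0^\infty L^*(u)e^{-(1-\varepsilon)u}du.$$

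The function $m_s$ is the residual of $r_s$ after projection on $\psi_s$, so $v_s\le E_sr_s^2$. The Cauchy–Schwarz inequality and Fubini's theorem now give (5.2).

Finally,

$$r_s(s+u)=u\big[A^{-1}-1+L(u)-b(s+u)\big]+O(\varepsilon^2e^{u/8}).$$

By (5.1), projecting $r_s$ on $u-1$ instead of $\psi_s$ changes the residual by $O(\varepsilon^2)$ in norm. As $r_s$ is centred, (5.3) follows. □

In particular, $v_s\to0$. By dominated convergence, $v_s$ is continuous in $s$.

**Lemma 5.2.** *Let $\xi_1,\dots,\xi_N$ be i.i.d. Let $\mathcal F$ be a countable class of functions of the form $h_1\mathbf 1_{(s,\infty)}+h_2\mathbf 1_{(s',\infty)}$, where $h_1,h_2\in\operatorname{span}\{1,Q,q,Qq\}$. Suppose that every $f\in\mathcal F$ satisfies $Ef(\xi_1)=0$, $|f|\le H$ and $NEf^2(\xi_1)\le\Lambda$. Then, for $\eta,y>0$,*

$$P\left(\sup_{\mathcal F}\Big|\sum_if(\xi_i)\Big|>C\sqrt{NEH^2(\xi_1)}+y\right)\le\exp\left(-\frac{y^2}{(2+\eta)\Lambda}\right)+C_\eta\frac{NEH^4(\xi_1)}{y^4}.$$

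**Proof.** Each subgraph is a fixed Boolean combination of half-planes and subgraphs of functions from a four-dimensional space. Hence $\mathcal F$ is a VC-subgraph class whose index is bounded by an absolute constant. For such a class the expected supremum is at most $C\sqrt{NEH^2}$ [van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1].

We use the following inequality of Einmahl and Li (2008, Section 3). If $\Sigma=\sum_i\zeta_i$ is a sum of independent centred vectors in a separable Banach space, then

$$P(\|\Sigma\|\ge2E\|\Sigma\|+y)\le\exp\left(-\frac{y^2}{(2+\eta)\Lambda}\right)+C_\eta y^{-4}\sum_iE\|\zeta_i\|^4,$$

where $\Lambda$ bounds the variances of the norm one linear functionals of $\Sigma$. Apply it with the maximum norm on finite subclasses of $\mathcal F$, and let the subclasses increase. □

The classes used below are pointwise right-continuous in their parameters, so their suprema reduce to countable ones.

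The next lemma is the main step. It uses the normal Stein equation [see Chen, Goldstein and Shao (2011)] and its gamma analogue [Luk (1994)].

**Lemma 5.3.** *On the event $\{\varepsilon_{\widehat s_k}\le1/32\}$, almost surely,*

$$\sup_B\big|P(U_k\in B\mid\mathcal H_k)-|B|\big|\le e\,E\big[|R_k|\mid\mathcal H_k\big].\tag{5.4}$$

*For real $x,\delta$ there is a function $\chi$ with $0\le\chi\le1$ such that, on the same event,*

$$\Big|P(Z_k\le x\mid\mathcal H_k)-\Phi(x-\delta)-I_{\widehat s_k}E\big[(\delta-M_k)\chi(Z_k)\mid\mathcal H_k\big]\Big|\le C_{x,\delta}\big(\varepsilon_{\widehat s_k}+k^{-1/2}\big).\tag{5.5}$$

**Proof.** The ratios $\omega_i=\log(X_{n,i}/X_{n,k+1})/\widehat\alpha_k$, $i\le k$, generate $\mathcal G_k$. Passing to polar coordinates shows that the conditional density of $\widehat\alpha_k$ given $\mathcal H_k$ is

$$p(\rho)\propto\rho^{k-1}\prod_{i=1}^kg\big(Q(\widehat s_k)+\rho\omega_i\big),\qquad\rho>0.$$

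Since $g$ is decreasing and integrable on this range, $\rho p(\rho)$ vanishes at $0$ and at $\infty$. Also $(\rho p)'=-\sqrt k\,\Psi_k\,p$, where $\Psi_k$ is regarded as a function of $\rho$. Integration by parts gives

$$E\big[(1+Z_k/\sqrt k)\chi'(Z_k)\mid\mathcal H_k\big]=E\big[\Psi_k\chi(Z_k)\mid\mathcal H_k\big]\tag{5.6}$$

for every bounded, locally Lipschitz $\chi$ for which the left integrand is integrable.

Let $\zeta$ be a gamma variable of shape $k$, standardized to mean $0$ and variance $1$, with density $\gamma_k$. Then

$$(1+z/\sqrt k)\gamma_k(z)=E[\zeta;\zeta>z]=E[-\zeta;\zeta\le z].$$

For a Borel set $B'\subset\mathbb R$, take

$$\chi(z)=\frac{E[\mathbf 1_{B'}(\zeta)-P(\zeta\in B');\ \zeta\le z]}{(1+z/\sqrt k)\gamma_k(z)},\qquad z>-\sqrt k.$$

It satisfies $(1+z/\sqrt k)\chi'-z\chi=\mathbf 1_{B'}-P(\zeta\in B')$. The numerator is bounded in absolute value by both $P(\zeta\le z)$ and $P(\zeta>z)$. Hence $|\chi(z)|\le1/E[\zeta\mid\zeta>z]$ for $z\ge0$, and $|\chi(z)|\le1/E[-\zeta\mid\zeta\le z]$ for $z<0$. Both conditional means are at least

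$$E\zeta_+=k^{k+1/2}e^{-k}/k!\ge1/e.$$

By (5.6),

$$P(Z_k\in B'\mid\mathcal H_k)-P(\zeta\in B')=-E[R_k\chi(Z_k)\mid\mathcal H_k],$$

which proves (5.4).

For (5.5), take the bounded solution of $\chi'-(z-\delta)\chi=\mathbf 1_{\{z\le x\}}-\Phi(x-\delta)$, namely

$$\chi(z)=\frac{\Phi(\min(z,x)-\delta)\,\{1-\Phi(\max(z,x)-\delta)\}}{\Phi'(z-\delta)}.$$

It satisfies $0\le\chi\le\sqrt{2\pi}/4$. By the expansion of Mills' ratio, $z\chi(z)$ and $z\chi'(z)$ are bounded. Now use (5.6) and the identity

$$\Psi_k-Z_k+\delta=I_{\widehat s_k}(\delta-M_k)+(I_{\widehat s_k}-1)(Z_k-\delta).\qquad\square$$

Put $\Omega_k=\{|\widehat s_k-\log(n/k)|\le k^{-2/5}\}\in\mathcal H_k$. Chernoff's bound for the binomial law gives

$$P(\Omega_k^c)\le2\exp(-k^{1/5}/C).\tag{5.7}$$

Let $\tau$ be an invariant stopping time with $k_-\le\tau\le k_+$, and suppose that $\varepsilon^*=\varepsilon_{\log(n/k_+)-1}\le1/32$. Integrate (5.5) over $\{\tau=k\}\cap\Omega_k$ and sum over $k$. With $\varrho=C_{x,\delta}(\varepsilon^*+k_-^{-1/2})$, we obtain

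$$-CE[(M_\tau-\delta)_+;\Omega_\tau]-\varrho\le P(Z_\tau\le x)-\Phi(x-\delta)\le CE[(\delta-M_\tau)_+;\Omega_\tau]+\varrho.\tag{5.8}$$

### 5.2 Proof of Theorem 4.1

Condition on $X_{n,K+1}$, which is $\mathcal H_\tau$-measurable, and put $\varepsilon=\varepsilon(X_{n,K+1})$. The supremum in (4.1) never exceeds $1$, so we may assume $\varepsilon\le1/32$. By (5.4), it suffices to show that

$$E\max_{k\le K}|R_k|\le C\varepsilon\sqrt{\ell(K)}.\tag{5.9}$$

Let $K_0=K$ and $K_{l+1}=\lfloor K_l/2\rfloor$. There are at most $1+\log_2K$ nonzero terms, and their reciprocals sum to at most $2$.

Fix $l$ and condition on $S_{n,K_l+1},\dots,S_{n,n}$. Put $\sigma=\widehat s_{K_l}$. For $K_{l+1}<k\le K_l$,

$$|R_k|\le\sqrt{2/K_l}\ \sup_{s\ge\sigma}\Big|\sum_{i\le K_l}r_s(S_{n,i})\Big|.$$

The functions $r_s$, $s\ge\sigma$, are centred under $P_\sigma$ and bounded by $C\varepsilon e^{(w-\sigma)/8}$. Lemma 5.2 gives

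$$P\Big(\max_{K_{l+1}<k\le K_l}|R_k|>C\varepsilon(1+y)\Big)\le e^{-y^2}+\frac C{K_ly^4}.$$

Summing over $l$, we get

$$P\Big(\max_{k\le K}|R_k|>C\varepsilon(1+y)\Big)\le\min\big\{1,\ (1+\log_2K)e^{-y^2}+Cy^{-4}\big\}.$$

Integration in $y$ proves (5.9). □

### 5.3 Proof of Theorem 4.2

**The bounds hold for every rule.** We may assume $\delta(F)<\infty$. Let $(\tau_n)\in\mathcal T$. There are deterministic $k_-\to\infty$ and $k_+=o(n)$ with $P(k_-\le\tau_n\le k_+)\to1$. Truncation preserves invariant stopping times, so we may assume that $k_-\le\tau_n\le k_+$ always.

Define

$$M^*(s)=(ne^{-s})^{-1/2}\sum_{i=1}^nm_s(S_i).$$

This process is centred and has variance $v_s$. By (5.1) and Lemma 5.2,

$$P\Big(\sup_{j\le s\le j+1}|M^*(s)|>C\varepsilon_j+y\Big)\le\exp\left(-\frac{y^2}{(2+\eta)\bar v_j}\right)+\frac{C_\eta e^j}{ny^4}.$$

Fix $\delta>\delta'>\delta(F)$, and choose $\eta$ with $2\delta'^2/(2+\eta)>\delta(F)^2$. Integrate the right-hand side over $y\ge\delta'$ and sum over

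$$\log(n/k_+)-2\le j\le\log(n/k_-)+1.$$

The first terms are bounded by a constant times the tail of a convergent series. The second terms sum to $O(1/k_-)$. On $\Omega_k$ we have $|M_k|\le\exp(k^{-2/5})|M^*(\widehat s_k)|$. Therefore

$$E[(|M_{\tau_n}|-\delta)_+;\Omega_{\tau_n}]\to0.$$

Apply (5.8) with $\delta$ and with $-\delta$. All limit points of $P(Z_{\tau_n}\le x)$ lie in $[\Phi(x-\delta),\Phi(x+\delta)]$. Now let $\delta\downarrow\delta(F)$.

**The bounds are sharp.** There is nothing more to prove if $\delta(F)=0$. Otherwise fix

$$0<\delta<\delta+3\eta<\delta_2<\delta_1<\delta(F).$$

We construct a sequence in $\mathcal T$ with $\limsup P(Z_{\tau_n}\le x)\le\Phi(x-\delta)$. Reversing the signs in the construction gives a sequence with $\liminf P(Z_{\tau_n}\le x)\ge\Phi(x+\delta)$.

*Step 1: well separated levels.* Since $\bar v_j\to0$, the large indices with $\bar v_j>0$ can be listed in nonincreasing order of $\bar v_j$. Go through the list and keep $i$ unless some previously kept $j$ satisfies $|i-j|\le1/\bar v_i$. Let $J$ be the set of kept indices. Distinct $i,j\in J$ satisfy

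$$|i-j|>\max(1/\bar v_i,1/\bar v_j).\tag{5.10}$$

Put $\pi_j=\exp(-\delta_2^2/(2\bar v_j))$. If $i$ is discarded because of $j$, then $\bar v_i\le\min(\bar v_j,1/|i-j|)$, so

$$\exp\left(-\frac{\delta_1^2}{2\bar v_i}\right)\le\pi_j\,e^{-(\delta_1^2-\delta_2^2)|i-j|/2}.$$

As $\delta_1<\delta(F)$, it follows that $\sum_J\pi_j=\infty$. For each large $N$, choose a finite set $J_N\subset J\cap[N,\infty)$ with $1\le\sum_{J_N}\pi_j\le2$. For any positive $\theta_N\to0$,

$$\sum_{j\in J_N}\exp\left(-\frac1{\theta_N\bar v_j}\right)\to0,\tag{5.11}$$

because each term is eventually at most $\pi_j^2$.

Choose $s_j\in[j,j+1]$ with $v_{s_j}=\bar v_j$, and put $k_j=\lfloor ne^{-s_j}\rfloor$. Below, "with high probability" refers to the limit $n\to\infty$ followed by $N\to\infty$.

*Step 2: some $M_{k_j}$ is large.* Fix $N$. For $s$ near $s_j$, the functions $m_s$ form a VC class with a square integrable envelope, hence a Donsker class. They depend continuously on $s$ in $L^2$. Since $\widehat s_{k_j}\to s_j$ in probability, $M_{k_j}=M^*(s_j)+o_P(1)$. Thus $(M_{k_j})_{j\in J_N}$ converges in law to the vector

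$$\zeta_j=\int_{s_j}^\infty m_{s_j}(w)\,e^{-(w-s_j)/2}\,dW(w),\qquad j\in J_N,$$

where $W$ is a Wiener process.

Split the integral at $j+1/\bar v_j$ and write $\zeta_j=\zeta_j'+\zeta_j''$. By (5.10), the first parts $\zeta_j'$ are independent. By (5.1),

$$\operatorname{Var}\zeta_j''\le Ce^{-3/(4\bar v_j)}=o(\bar v_j).$$

Hence $\max_{J_N}|\zeta_j''|\to0$ in probability, by (5.11). Also $\operatorname{Var}\zeta_j'\sim\bar v_j$, so $P(\zeta_j'>\delta+3\eta)/\pi_j\to\infty$. Independence and $\sum_{J_N}\pi_j\ge1$ now show that, with high probability,

$$\max_{j\in J_N}M_{k_j}>\delta+2\eta.\tag{5.12}$$

*Step 3: $M_{k_j}$ is nearly invariant.* Fix $j\in J_N$ and write $s=s_j$, $k=k_j$. Under $P_s$, the variable $y=\varphi_s+1$ has density

$$p_s(y)=\nu_se^sg(Q(s)+\nu_sy).$$

With $w=s+u$ the point corresponding to $y$, differentiation and the bounds in Lemma 5.1 give

$$\partial_s\log p_s(y)=1-a(s)q(w)-(1-a(s)/\nu_s)\psi_s(w)=O(\varepsilon_se^{u/8}).$$

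Regard $m_s$ and $\psi_s$ as functions of $y$. Choose a smooth $h$ with compact support in $(0,\infty)$ such that $\|h-m_s\|_{L^2(p_s)}\le\varepsilon_s\sqrt{v_s}$. Put $\mu(\sigma)=\int hp_\sigma\,dy$. By the Cauchy–Schwarz inequality,

$$|\mu'(s)|\le C\varepsilon_s\sqrt{v_s},\qquad \Big|\int yh'p_s\,dy\Big|=\Big|\int(h-m_s)\psi_sp_s\,dy\Big|\le C\varepsilon_s\sqrt{v_s}.$$

The statistic

$$V_j=k^{-1/2}\sum_{i=1}^k\left[h\left(\frac{\log(X_{n,i}/X_{n,k+1})}{\widehat\alpha_k}\right)-\mu(s)\right]$$

is $\mathcal G_k$-measurable. The argument of $h$ equals $y_i/(1+Z_k/\sqrt k)$, where $y_i=\varphi_{\widehat s_k}(S_{n,i})+1$. Taylor's formula and the law of large numbers give, as $n\to\infty$,

$$\begin{aligned}V_j-M_k={}&k^{-1/2}\sum_{i=1}^k\big[h(y_i)-\mu(\widehat s_k)-m_{\widehat s_k}(S_{n,i})\big]\\&-Z_k\int yh'p_s\,dy+\mu'(s)\sqrt k\,(\widehat s_k-s)+o_P(1).\end{aligned}$$

Each of the three terms has a centred normal limit with variance at most $C\varepsilon_N^2\bar v_j$. For the first two, apply Lyapunov's theorem conditionally on $\widehat s_k$. For the third, use the fact that $\sqrt k(\widehat s_k-s)$ has the limit $N(0,1-e^{-s})$. Hence

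$$\limsup_nP(|V_j-M_{k_j}|>\eta)\le6\exp\left(-\frac{\eta^2}{C\varepsilon_N^2\bar v_j}\right).$$

By (5.11), with high probability,

$$\max_{j\in J_N}|V_j-M_{k_j}|\le\eta.\tag{5.13}$$

*Step 4: the stopping time.* Let $\tau$ be the smallest $k_j$, $j\in J_N$, for which $V_j>\delta+\eta$. If there is none, let it be the largest $k_j$. This is an invariant stopping time. By (5.12) and (5.13), $M_\tau>\delta$ with high probability. Moreover,

$$E[(\delta-M_\tau)_+;\Omega_\tau]\le(\delta+\delta_2)P(M_\tau<\delta,\ \Omega_\tau)+\sum_{j\in J_N}E[(|M_{k_j}|-\delta_2)_+;\Omega_{k_j}].$$

Since $E[M_{k_j}^2;\Omega_{k_j}]\le C$, the last sum converges as $n\to\infty$ to

$$\sum_{j\in J_N}E(|\zeta_j|-\delta_2)_+\le\frac2{\delta_2}\sum_{j\in J_N}\bar v_j\pi_j.$$

This tends to zero as $N\to\infty$. By (5.8),

$$\limsup_N\limsup_nP(Z_\tau\le x)\le\Phi(x-\delta).$$

For fixed $N$ we have $\tau\le ne^{-N}$ and $\tau\to\infty$. Letting $N=N(n)$ increase slowly enough gives the required sequence in $\mathcal T$. Finally, let $\delta\uparrow\delta(F)$. □

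### 5.4 Proof of Proposition 4.3

A. The assumption says that $b(s)\sqrt{\log s}\to\kappa$. By dominated convergence,

$$\sqrt{\log s}\ u[L(u)-b(s+u)]\to\kappa(u^2-u)\quad\text{in }L^2(e^{-u}du).$$

The residual of $u^2$ after projection on $\operatorname{span}\{1,u\}$ is $u^2-4u+2$, which has norm $2$. By (5.3), $\bar v_j\log j\to4\kappa^2$. Hence $\delta(F)^2=8\kappa^2$.

B. Here $b=(\log a)'$ is integrable at infinity and tends to zero, so it is square integrable there. By (5.2), $\sum_j\bar v_j<\infty$. It remains to use $\exp(-\delta^2/(2v))\le2v/\delta^2$.

C. Let $b$ be continuous on $[0,\infty)$, with $b(s)=\lambda(s)\sin s$ for large $s$. Take either $\lambda(s)=\kappa(\log s)^{-1/2}$ with $\kappa\ge0$, or $\lambda(s)=(\log s)^{-1/4}$. Define $F$ by $a(s)=\exp\int_0^sb$ and $Q(s)=\int_0^sa$. The integral of $b$ converges by Dirichlet's test. Hence (A) holds and $\alpha$ has a finite positive limit.

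By (5.3), $\sqrt{v_s}=\lambda(s)(d(s)+o(1))$, where

$$d(s)=\operatorname{dist}\big(u[\cos(s+u)+\sin(s+u)],\ \operatorname{span}\{1,u\}\big).$$

This function is continuous, positive and periodic. The first choice of $\lambda$ therefore gives $\delta(F)=\sqrt2\,\kappa\max d$, and the second gives $\delta(F)=\infty$. □

### 5.5 Proof of Theorem 4.4

**The bounds hold for every rule.** By Theorem 4.2, $Z_{\tau_n}$ is asymptotically standard normal. It suffices to show that

$$P(|Z_{\widehat k_n}-Z_{\tau_n}|>y)\to0\quad\text{for every }y>\sqrt{2c}.\tag{5.14}$$

Choose $k_-\to\infty$ and $k_+=o(n)$ with $P(k_-\le\widehat k_n\le\tau_n\le k_+)\to1$. By (5.7), we may work on the event that all $\Omega_k$, $k_-\le k\le k_+$, occur. Put

$$Z^*(s)=(ne^{-s})^{-1/2}\sum_{i=1}^n\varphi_s(S_i).$$

On $\Omega_k$ we have $|Z_k-Z^*(\widehat s_k)|\le Ck^{-2/5}|Z_k|$. Since $E[Z_k^4;\Omega_k]\le C$ and $\sum k^{-8/5}<\infty$, these differences tend to zero in probability, uniformly over $k_-\le k\le k_+$.

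Fix $\eta>0$ and put $\Delta_l=(c+\eta)/\log l$. Suppose that $\widehat s_{\tau_n}\in[\log n-l-1,\log n-l]$, where $l$ is an integer. Then $|l-\log\tau_n|\le2$, and for large $n$,

$$0\le\widehat s_{\widehat k_n}-\widehat s_{\tau_n}\le\log(\tau_n/\widehat k_n)+2\widehat k_n^{-2/5}\le\Delta_l.$$

Cover this unit interval by at most $1+1/\Delta_l$ intervals $[\sigma,\sigma+\Delta_l]$ with left ends in it. For $s\in[\sigma,\sigma+\Delta_l]$ and $s'\in[s,s+\Delta_l]$, consider

$$f=e^{(s'-\sigma)/2}\varphi_{s'}-e^{(s-\sigma)/2}\varphi_s.$$

It equals $-1+O(\Delta_l)$ on $(s,s']$. Beyond $s'$ it is $O(\Delta_le^{(w-\sigma)/8})$, because

$$\partial_s\varphi_s=-a(s)/\nu_s-(\varphi_s+1)(1-a(s)/\nu_s).$$

Thus $E_\sigma f^2\le\Delta_l(1+C\Delta_l)$, and these functions have an envelope $H$ with $E_\sigma H^2\le C\Delta_l$ and $E_\sigma H^4\le C$. As $ne^{-\sigma}\ge e^l$, Lemma 5.2 gives

$$P\Big(\sup_{s,s'}|Z^*(s')-Z^*(s)|>C\sqrt{\Delta_l}+y\Big)\le\exp\left(-\frac{y^2}{(2+\eta)\Delta_l(1+C\Delta_l)}\right)+\frac{C_\eta e^{-l}}{y^4}.$$

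If $y^2>(2+\eta)(c+\eta)$, the right-hand side multiplied by $1+1/\Delta_l$ is summable in $l$. Only $\log k_--2\le l\le\log k_++2$ occur, so the total probability tends to zero. As $\eta$ is arbitrary, (5.14) follows.

**The bounds are sharp.** The case $c=0$ is Theorem 4.2. Let $c>0$ and $0<y<\sqrt{2c}$. For large $l$, put

$$k_l=2^l,\qquad d_l=\lfloor ck_l/\ell(k_l)\rfloor,\qquad j_l=k_l-d_l>k_{l-1},\qquad V_l=\sqrt{k_l}\left(\frac{\widehat\alpha_{j_l}}{\widehat\alpha_{k_l}}-1\right).$$

Suppose first that the $Y_i$ are i.i.d. exponential. The ratios of their consecutive partial sums are independent, so the $V_l$ are independent. The variable $j_l\widehat\alpha_{j_l}/(k_l\widehat\alpha_{k_l})$ has the beta law with parameters $j_l$ and $d_l$. Hence

$$P(V_l>y)=P\big(\operatorname{Bin}(k_l-1,p_l)<j_l\big),\qquad p_l=\frac{j_l}{k_l}\left(1+\frac y{\sqrt{k_l}}\right).$$

This binomial variable has mean $j_l+(y+o(1))\sqrt{k_l}$ and variance $(1+o(1))d_l$. By the Berry–Esseen theorem,

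$$P(V_l>y)=l^{-y^2/(2c)+o(1)}+O(d_l^{-1/2}).$$

These probabilities have a divergent sum. So for every large $N$ there is $N'$ such that

$$P\Big(\max_{N\le l\le N'}V_l>y\Big)>1-1/N.\tag{5.15}$$

Return to the sample from $F$ and fix $K=k_{N'}$. By Rényi's representation, the variables $i(S_{n,i}-S_{n,i+1})$ are i.i.d. standard exponential. The variable $Y_i$ is the $i$-th of them multiplied by the average of $a$ over $[S_{n,i+1},S_{n,i}]$. By (A) and Lemma 5.1, for $i\le K$, these averages and the values $\nu(X_{n,i+1})$ all equal $a(\log n)(1+o_P(1))$. Hence (5.15) holds for all large $n$.

Let $\tau$ be the first $k_l$, $N\le l\le N'$, with $V_l>y$, and let $\tau=K$ if there is none. Let $\widehat k$ and $V$ be the corresponding $j_l$ and $V_l$. For fixed $N$, as $n\to\infty$,

$$Z_{\widehat k}=\sqrt{\widehat k/\tau}\,\big[Z_\tau+V(1+Z_\tau/\sqrt\tau)\big]+o_P(1).$$

Let $N=N(n)\to\infty$ slowly enough that this relation and (5.15) persist and $K=o(n)$. Then $(\tau_n)\in\mathcal T$, $(\widehat k_n)\in\mathcal K_c$, and $Z_{\widehat k_n}\ge Z_{\tau_n}+y-o_P(1)$. By Theorem 4.2,

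$$\limsup_nP(Z_{\widehat k_n}\le x)\le\Phi(x-y).$$

Stopping when $V_l<-y$ gives $\liminf_nP(Z_{\widehat k_n}\le x)\ge\Phi(x+y)$ in the same way. Letting $y\uparrow\sqrt{2c}$ completes the proof. □
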